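\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathsf{At}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Adm}{\mathsf{Adm}}
\newcommand{\infer}{\mathrel{|\mkern-4mu{\sim}}}
\newcommand{\ve}{\boxminus^{\mathrm{ve}}}
\newcommand{\na}{\boxminus^{\mathrm{na}}}
\newcommand{\lab}[1]{\langle #1\rangle}

\title{A representation theorem for reasoning with\\ maximal consistent signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thimm and Ribeiro \cite{TR} draw inevitable and weak conclusions from an inconsistent knowledge base by forgetting minimal sets of atoms, and they state five rationality postulates for these inference relations. For each of their two forgetting operators, variable elimination and naive forgetting, we determine \emph{all} valid postulates, where a postulate is any Boolean combination of inference statements about extensions of a common knowledge base. We show that, up to substitution for finitely many letters, the two relations are exactly those given by finite families of rankings. From this we obtain a sound and complete system of three schemes for inevitable inference, and we prove that no sound system with a bounded number of statements per postulate is complete. Validity of postulates, for both relations together, is \textsf{coNP}-complete. We also correct the original theorem: Cut and Cautious Monotonicity fail for weak inference and for some forgetting operators, but hold for inevitable inference with every formula-wise operator.
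\end{abstract}

\section{Introduction}
There are two simple ways to make an inconsistent knowledge base usable. One can discard formulas, which leads to the maximal consistent subsets of Rescher and Manor \cite{RM}. Alternatively, one can keep all formulas and \emph{forget} \cite{LR} some of their atoms, as proposed by Lang and Marquis \cite{LM}. Thimm and Ribeiro \cite{TR} develop the second option in close analogy to the first. They project a knowledge base onto its \emph{maximal consistent subsignatures}, and call a formula an \emph{inevitable} consequence if all projections entail it and a \emph{weak} consequence if one does. Their Theorem~1 asserts that both relations satisfy five postulates in the style of Kraus, Lehmann, and Magidor \cite{KLM}: Right Weakening, Cut, Cautious Monotonicity, and, for consistent premises, Reflexivity and Left Logical Equivalence. They leave a fuller analysis open.

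In this paper, we replace that list by an exact characterisation for both concrete operators of \cite{TR}. The standard representation theorems of \cite{KLM} do not apply, since the relations are not reflexive: $\{a,\neg a\}$ does not yield $a$. The main difficulty is to show that forgetting obeys no laws beyond those of a suitable abstract semantics. A knowledge base cannot prohibit the forgetting of further atoms, so an attempt to encode a given preference structure also creates many unintended ways of restoring consistency. We control these with an error-correcting code and a counter, which together force every unintended repair to duplicate an intended one.

Our results are listed below. Items 2--6 concern variable elimination and naive forgetting, and postulates whose statements share a background knowledge base (Definition~\ref{def:postulate}).
\begin{enumerate}
\item We refute Cut and Cautious Monotonicity in the generality claimed in \cite{TR}, and prove a corrected statement for all formula-wise operators (Section~\ref{sec:forget}).
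\item We prove that inevitable and weak inference are, up to substitution, exactly sceptical and credulous inference from a finite family of rankings (Section~\ref{sec:rep}).
\item We characterise inevitable inference, up to faithful substitution, by three schemes. For variable elimination with a single added premise, finitely many ordinary rules suffice (Section~\ref{sec:inev}).
\item We show that inevitable inference has no axiomatisation with boundedly many statements per postulate. For variable elimination, two added premises already cause this (Section~\ref{sec:nofinite}).
\item We reduce the Horn rules of weak inference under faithful substitutions to the one-premise rules of inevitable inference, provided that consistency can be restored for all premise sets involved (Section~\ref{sec:weak}).
\item We prove that validity of postulates is \textsf{coNP}-complete (Section~\ref{sec:complexity}).
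\end{enumerate}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:conc} discusses related work.

\section{Preliminaries}\label{sec:prelim}
Formulas are built from an infinite supply of atoms with $\top,\bot,\neg,\wedge,\vee$, and $\phi\rightarrow\psi$ abbreviates $\neg\phi\vee\psi$. A \emph{knowledge base} is a finite set of formulas, which need not be individually satisfiable. We write $\At(K)$ for the atoms of $K$, $\Omega(A)$ for the two-valued interpretations (\emph{worlds}) of a set $A$ of atoms, and $\Mod(K)$ for the models of $K$ over the atoms under consideration.

We also use the three-valued interpretations $\upsilon:A\rightarrow\{T,B,F\}$ of Priest \cite{Priest}. Conjunction and disjunction are minimum and maximum for $F<B<T$, and negation swaps $T$ and $F$ and fixes $B$. Let $B(\upsilon)=\upsilon^{-1}(B)$, and let $Q(\upsilon)$ be the set of worlds that agree with $\upsilon$ outside $B(\upsilon)$. The interpretation with constant value $B$ is $\upsilon_B$. By induction on $\phi$,
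\begin{equation}\label{eq:regular}
\text{if } Q(\upsilon')\subseteq Q(\upsilon)\text{ and }\upsilon(\phi)\neq B,\text{ then }\upsilon'(\phi)=\upsilon(\phi).
\end{equation}
Let $c_\upsilon$ be the disjunction of the literals that have value $F$ under $\upsilon$ (the empty disjunction is $\bot$). Then $\upsilon'(c_\upsilon)=F$ iff $Q(\upsilon')\subseteq Q(\upsilon)$.

\begin{definition}[\cite{TR}]\label{def:forget}
A \emph{forgetting operator} $\boxminus$ maps a knowledge base $K$ and a set $H$ of atoms to a knowledge base $K\boxminus H$ such that, for $H\subseteq\At(K)$ and $a,b\in\At(K)$,
\begin{enumerate}
\item $\At(K\boxminus H)\subseteq\At(K)\setminus H$ and $K\boxminus\emptyset=K$,
\item $(K\boxminus\{a\})\boxminus\{b\}$ and $(K\boxminus\{b\})\boxminus\{a\}$ contain the same formulas up to equivalence, and
\item $K\boxminus H$ is consistent whenever $K$ is.
\end{enumerate}
\end{definition}
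The two operators studied in \cite{TR} treat each formula separately and one atom at a time. \emph{Variable elimination} $\ve$ forgets $a$ in $\phi$ by forming $\phi[a\rightarrow\top]\vee\phi[a\rightarrow\bot]$. \emph{Naive forgetting} $\na$ forms the disjunction of all formulas obtained by replacing the occurrences of $a$ by $\top$ or $\bot$ independently of each other.

We call an inclusion-minimal $H\subseteq\At(K)$ with $K\boxminus H$ consistent a \emph{repair} of $K$. The maximal consistent subsignatures of $K$ are the complements of its repairs. The inference relations of \cite{TR} are thus
\begin{align*}
K\infer^\boxminus_i\alpha &\quad\text{iff}\quad K\boxminus H\models\alpha\text{ for every repair $H$ of $K$},\\
K\infer^\boxminus_w\alpha &\quad\text{iff}\quad K\boxminus H\models\alpha\text{ for some repair $H$ of $K$}.
\end{align*}

\section{Forgetting and cumulativity}\label{sec:forget}
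Right Weakening is immediate from the definition. Both relations are classical on consistent knowledge bases, which gives the restricted forms of Reflexivity and Left Logical Equivalence. The other two claims of \cite[Theorem~1]{TR} are the following.
\begin{description}
\item[Cut] $K\infer\alpha$ and $K\cup\{\alpha\}\infer\beta$ imply $K\infer\beta$.
\item[Cautious Monotonicity] $K\infer\alpha$ and $K\infer\beta$ imply $K\cup\{\alpha\}\infer\beta$.
\end{description}
Neither holds for weak inference.
\begin{example}\label{ex:weak}
Let $\boxminus\in\{\ve,\na\}$ and $K=\{p,\ q,\ \neg p\vee\neg q,\ \neg p\vee x,\ \neg q\vee\neg x\}$. The repairs $\{q\}$ and $\{p\}$ leave $p\wedge x$ and $q\wedge\neg x$, up to equivalence. So $x$, $\neg x$, and $x\vee z$ are weak consequences, and $z$ is not. The repairs of $K\cup\{x\}$ are $\{q\}$ and $\{p,x\}$, which leave $p\wedge x$ and $q$. Hence $\neg x$ is lost, and Cautious Monotonicity fails. The repair $\{p\}$ of $K\cup\{x\vee z\}$ yields $z$, so Cut fails.
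\end{example}
For inevitable inference, Definition~\ref{def:forget} is too liberal.
\begin{example}
Let $K\boxminus_1H=\emptyset$ if $H\neq\emptyset$ and $\top\in K$, and $K\boxminus_1H=K\ve H$ otherwise. Define $\boxminus_2$ in the same way with the condition $\top\notin K$. Both are forgetting operators, because $\ve$ neither creates nor removes the formula $\top$ as an element. For $K=\{a,\neg a,c\}$, adding the inevitable consequence $\top$ destroys the consequence $c$ under $\boxminus_1$ and creates it under $\boxminus_2$.
\end{example}
For any set $H$ of atoms, put $\phi^H=\{\phi\}\boxminus(H\cap\At(\phi))$ and $K^H=\bigcup_{\phi\in K}\phi^H$. We call $\boxminus$ \emph{formula-wise} if $K\boxminus H=K^H$ for all $K$ and $H\subseteq\At(K)$. This includes $\ve$ and $\na$.
\begin{proposition}\label{prop:cumulative}
Let $\boxminus$ be a formula-wise forgetting operator.
\begin{enumerate}
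\item If $K\infer^\boxminus_i\alpha$, then $K$ and $K\cup\{\alpha\}$ have the same inevitable and the same weak consequences. In particular, $\infer^\boxminus_i$ satisfies Cut and Cautious Monotonicity.
\item If $K\infer^\boxminus_w\beta$ and not $K\infer^\boxminus_w\neg\alpha$, then $K\cup\{\alpha\}\infer^\boxminus_w\beta$ (Rational Monotonicity).
\end{enumerate}
\end{proposition}
\begin{proof}
We first show $\alpha\models\alpha^H$. Let $\omega\models\alpha$, and let $\Lambda$ be the set of literals over $\At(\alpha)\setminus H$ true in $\omega$. As $\{\alpha\}\cup\Lambda$ is consistent, so is $(\{\alpha\}\cup\Lambda)^H=\alpha^H\cup\Lambda$. Since $\Lambda$ fixes all atoms of $\alpha^H$, we get $\omega\models\alpha^H$.

Under either hypothesis, $K^H\cup\{\alpha\}$ is consistent for each repair $H$ of $K$, and hence so is $K^H\cup\alpha^H$. Conversely, any set that restores the consistency of $K\cup\{\alpha\}$ contains a repair of $K$. So the two knowledge bases have the same repairs, which gives item~2. In item~1 we also have $K^H\models\alpha\models\alpha^H$, so $K^H\cup\alpha^H$ is equivalent to $K^H$.
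\end{proof}

\section{Frames and their realisation}\label{sec:rep}
From now on, $\boxminus$ is a fixed operator in $\{\ve,\na\}$. Let $V$ be a finite set of atoms, called \emph{letters}, and let $\Gamma,\Delta$ range over knowledge bases over $V$. We first say what a postulate is.
\begin{definition}\label{def:postulate}
An \emph{instance} is a pair $(K,\sigma)$, where $K$ is a knowledge base that has a repair and $\sigma$ substitutes a formula for each letter. A \emph{statement} is an expression $\Gamma\infer_x\gamma$ with $\gamma$ a formula over $V$ and $x\in\{i,w,c\}$. For $x\in\{i,w\}$, it is true in the instance if $K\cup\sigma\Gamma\infer^\boxminus_x\sigma\gamma$. For $x=c$, it is true if $K\cup\sigma\Gamma\models\sigma\gamma$. A \emph{postulate} is a Boolean combination of statements, and it is \emph{valid} if it is true in all instances.
\end{definition}
For example, Cut is the postulate ``if $\emptyset\infer_ip$ and $\{p\}\infer_iq$, then $\emptyset\infer_iq$''. A consistency proviso is expressed by ``not $\Gamma\infer_c\bot$''. Nothing is lost by requiring a repair: otherwise, no extension of $K$ has one and both relations are trivial.

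Write $\upsilon\circ\sigma$ for the map $p\mapsto\upsilon(\sigma p)$. An instance is \emph{faithful} if every three-valued interpretation of $V$ has this form. By \eqref{eq:regular}, every world of $V$ then has the form $\omega\circ\sigma$ for a world $\omega$. A faithful substitution therefore preserves and reflects both classical and three-valued entailment.

The truth values of all statements in an instance are determined by its \emph{core} $\{\omega\circ\sigma\mid\omega\models K\}$ together with the families
\[
\Ext(\Gamma)=\bigl\{\,\{\omega\circ\sigma\mid\omega\models(K\cup\sigma\Gamma)^H\}\ \bigm|\ H\text{ is a repair of }K\cup\sigma\Gamma\,\bigr\}.
\]
Indeed, $\Gamma\infer_i\gamma$ (respectively, $\Gamma\infer_w\gamma$) is true iff every (respectively, some) member of $\Ext(\Gamma)$ is contained in $\Mod(\gamma)$, and $\Gamma\infer_c\gamma$ is true iff all models of $\Gamma$ in the core satisfy $\gamma$. Our abstract semantics produces the same kind of data. It evaluates premises and conclusions differently.
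\begin{definition}
A \emph{label} over a finite set of atoms is a pair $t=(\upsilon_t,X_t)$ with $\upsilon_t$ three-valued and $\emptyset\neq X_t\subseteq Q(\upsilon_t)$. It \emph{supports} $\phi$ if $X_t\subseteq\Mod(\phi)$. It \emph{accepts} $\phi$ if
\[
X_t\cap\Mod(\phi)\neq\emptyset\quad(\text{for }\ve),\qquad\qquad \upsilon_t(\phi)\neq F\quad(\text{for }\na).
\]
It accepts a knowledge base if it accepts each member, and it \emph{rejects} whatever it does not accept. We write $[\Gamma]$ for the set of labels over $V$ that accept $\Gamma$, and $s\sqsubseteq t$ if $Q(\upsilon_s)\subseteq Q(\upsilon_t)$ and $X_s\subseteq X_t$.
\end{definition}
We identify an interpretation $\upsilon$, and in particular a world, with the label $(\upsilon,Q(\upsilon))$. So $\upsilon_B$ is the greatest label. For both operators, acceptance is preserved upwards along $\sqsubseteq$, a disjunction is accepted iff one of its disjuncts is, and $t$ accepts $\phi$ whenever $X_t$ meets $\Mod(\phi)$. For $\na$, the next observation is \cite[Lemma~2]{TR}.
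\begin{lemma}\label{lem:models}
Over any finite set of atoms containing $\At(K)\cup H$, the set $\Mod(K^H)$ is the union of the sets $Q(\upsilon)$ such that $B(\upsilon)=H$ and $\upsilon$ accepts $K$.
\end{lemma}
\begin{proof}
Each world $\omega$ lies in $Q(\upsilon)$ for exactly one $\upsilon$ with $B(\upsilon)=H$. We show that $\omega\models\phi^H$ iff this $\upsilon$ accepts $\phi$. For $\ve$ this is immediate. For $\na$, $\phi^H$ is equivalent to the disjunction of all formulas obtained by independently replacing the occurrences of atoms from $H$ by constants. By induction on $\phi$, the set of values of these formulas in $\omega$ is $\{T\}$, $\{F\}$, or $\{T,F\}$ according to whether $\upsilon(\phi)$ is $T$, $F$, or $B$.
\end{proof}
\begin{definition}
A \emph{frame} consists of a possibly empty \emph{core} $P\subseteq\Omega(V)$, a label $t^*$ over $V$, and a finite non-empty set of \emph{rankings}. A ranking $R$ is a sequence $(R_0,\ldots,R_k)$, $k\geq1$, of possibly empty sets (\emph{layers}) of labels $t\sqsubseteq t^*$, with $R_0=P$ and $R_k=\{t^*\}$. The frame is \emph{full} if $t^*=\upsilon_B$.

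Let $R(\Gamma)$ be the first non-empty set $R_j\cap[\Gamma]$, or $\emptyset$ if there is none, and let $E_R(\Gamma)=\bigcup_{t\in R(\Gamma)}X_t$. If $t^*$ accepts $\Gamma$, let $\Ext(\Gamma)$ be the family of all $E_R(\Gamma)$ for rankings $R$ of the frame. Otherwise let $\Ext(\Gamma)=\emptyset$.
\end{definition}
We say that $R$ \emph{selects} the labels in $R(\Gamma)$. Statements are evaluated in a frame from its core and $\Ext$, exactly as in an instance. An instance and a frame are \emph{equivalent} if they have the same core and the same $\Ext(\Gamma)$ for all $\Gamma$.
\begin{theorem}\label{th:rep}
Let $\boxminus\in\{\ve,\na\}$ and let $V$ be finite.
\begin{enumerate}
\item Every instance is equivalent to a frame, and every faithful instance to a full frame.
\item Every frame is equivalent to an instance, and every full frame to a faithful instance. The instance can be chosen independently of the operator and with $K$ a set of clauses.
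\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Item 1.} Let $A$ be a finite non-empty set containing the atoms of $K$ and of all $\sigma p$. For $\upsilon$ on $A$ put
\[
\sigma^*\upsilon=\bigl(\upsilon\circ\sigma,\ \{\omega\circ\sigma\mid\omega\in Q(\upsilon)\}\bigr).
\]
By \eqref{eq:regular}, this is a label and $\sigma^*$ is monotone. Moreover, $\sigma^*\upsilon$ accepts $\phi$ iff $\upsilon$ accepts $\sigma\phi$. For $H\subseteq A$ let
\[
L_H=\{\sigma^*\upsilon\mid B(\upsilon)=H,\ \upsilon\text{ accepts }K\}.
\]
Then $L_\emptyset$ is the core. As $K$ has a repair, $L_A=\{t^*\}$ for $t^*=\sigma^*\upsilon_B$. Lemma~\ref{lem:models} gives
\begin{equation}\label{eq:layers}
\{\omega\circ\sigma\mid\omega\models(K\cup\sigma\Gamma)^H\}=\bigcup\{X_t\mid t\in L_H\cap[\Gamma]\}.
\end{equation}
In particular, the repairs of $K\cup\sigma\Gamma$ are the minimal $H$ with $L_H\cap[\Gamma]\neq\emptyset$. For each linear ordering of the subsets of $A$ that extends inclusion, form the ranking that lists the sets $L_H$ in this order. The first $H$ with $L_H\cap[\Gamma]\neq\emptyset$ is always a repair. Each repair $H$ is the first such set in an ordering that begins with the subsets of $H$. So this frame is equivalent to the instance. If the instance is faithful, then $X_{t^*}=\Omega(V)$, which forces $t^*=\upsilon_B$.

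\medskip\noindent\emph{Item 2.} Let $\mathcal T$ be the set of labels that occur in the frame. A \emph{node} is a pair $(R,j)$ with $j\geq1$ that indexes a layer $R_j$. Put $(R,j)\leq(R,j')$ if $j\leq j'$; nodes of different rankings are incomparable. List the nodes as $n_1,\ldots,n_r$ so that smaller nodes come first. Let $N=2^{|V|}$ and $d=N+2r$. Our set $A$ of atoms is the disjoint union of $V$, a set $Y$ of size $N$, a set $Z$ with one atom $z_n$ per node, and a set $C$ consisting of disjoint blocks $C_t$ of size $2d+1$ for $t\in\mathcal T$.

\emph{Step 1: the counter.} We specify which nodes become available when $H\subseteq A$ is forgotten. Put
\[
H_n=Y\cup\{z_m\mid m\leq n\},\qquad D(H)=\{n\mid H_n\subseteq H\}\cup\{n_j\mid |H|\geq N+r+j\}.
\]
The following properties hold.
\begin{itemize}
\item[(D1)] $D$ is monotone, each $D(H)$ is downward closed, and $D(H)=\emptyset$ if $|H|<N$.
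\item[(D2)] $D(H)$ contains all nodes if $|H|\geq d$.
\item[(D3)] $D(H_n)=\{m\mid m\leq n\}$, and $n\notin D(H)$ for $H\subsetneq H_n$.
\item[(D4)] If $D(H)\neq\emptyset$, there is $H'\subsetneq H$ with $|D(H)\setminus D(H')|\leq1$.
\end{itemize}
The first three are immediate, using $|H_n|\leq N+r$. For (D4), suppose first that $|H|>N+r$, and remove an atom outside $Y\cup Z$. This leaves the first part of $D(H)$ unchanged and removes at most one node from the second. If $|H|\leq N+r$, the second part is empty, and we remove $z_n$ for a maximal $n\in D(H)$.

\emph{Step 2: the knowledge base.} Let $L(H)$ be the union of $P$ and the layers of the nodes in $D(H)$. Say that $\upsilon$ \emph{carries} $t\in\mathcal T$ if it takes values in $\{T,B\}$ on $C_t$ and in $\{F,B\}$ on $C\setminus C_t$. Let $M$ be the set of all $\upsilon$ on $A$ that carry some $t\in L(B(\upsilon))$, and put
\[
K=\{c_\upsilon\mid\upsilon\notin M\}.
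\]
Under either operator, $\upsilon'$ rejects $c_\upsilon$ iff $Q(\upsilon')\subseteq Q(\upsilon)$. By (D1), $M$ is upward closed. Hence the interpretations that accept $K$ are exactly those in $M$. Since $\upsilon_B\in M$, the knowledge base $K$ has a repair.

\emph{Step 3: the substitution.} We recover the carried label by majority votes:
\[
\mu_t=\bigvee_{I\subseteq C_t,\ |I|=d+1}\ \bigwedge I,\qquad
\delta_t=\mu_t\wedge\bigwedge_{s\neq t}\neg\mu_s,\qquad
\delta_0=\neg\bigvee_{t\in\mathcal T}\delta_t.
\]
Every world satisfies exactly one of $\delta_0$ and the $\delta_t$. If $\upsilon$ carries $t$ and $|B(\upsilon)|\leq d$, then $\upsilon(\mu_t)=T$ and $\upsilon(\mu_s)=F$ for $s\neq t$. In that case $\delta_t$ has value $T$, while $\delta_0$ and all other $\delta_s$ have value $F$.

For $t\in\mathcal T$, enumerate $X_t=\{w_0,\ldots,w_{k-1}\}$ and define $g_t:\Omega(A)\rightarrow X_t$ by $g_t(\omega)=w_j$, where $j$ is the number of atoms true in $\omega$, modulo $k$. As $k\leq N$, the map $g_t$ sends $Q(\upsilon)$ onto $X_t$ whenever $|B(\upsilon)|\geq N$. For $p\in V$, let $\theta_{t,p}$ be $\top$ or $\bot$ if $\upsilon_t(p)$ is $T$ or $F$, respectively. Otherwise choose a formula $\psi$ over $A$ with $\omega(\psi)=g_t(\omega)(p)$ for all worlds $\omega$, and let
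\[
\theta_{t,p}=\Bigl(\psi\wedge\bigwedge_{a\in A}(a\vee\neg a)\Bigr)\vee\bigvee_{a\in A}(a\wedge\neg a).
\]
In all cases, $\omega(\theta_{t,p})=g_t(\omega)(p)$ for worlds $\omega$, and $\upsilon(\theta_{t,p})=\upsilon_t(p)$ if $B(\upsilon)\neq\emptyset$. Let $\theta_{0,p}=p$ if the frame is full, and $\theta_{0,p}=\theta_{t^*,p}$ otherwise. If $\upsilon_{t^*}(p)\neq B$, then all $\theta_{t,p}$ are the same constant, and we let $\sigma p$ be this constant. For the other letters put
\[
\sigma p=(\delta_0\wedge\theta_{0,p})\vee\bigvee_{t\in\mathcal T}(\delta_t\wedge\theta_{t,p}).
\]

We record three facts. First, if the frame is full, the instance is faithful: when $\upsilon$ is $F$ on $C$, the map $\upsilon\circ\sigma$ is the restriction of $\upsilon$ to $V$.

Second, $\sigma^*\upsilon\sqsubseteq t^*$ for all $\upsilon$. This is trivial for full frames. Otherwise, each $\omega\circ\sigma$ equals $g_t(\omega)\in X_{t^*}$ for some $t$, and letters with a classical value in $\upsilon_{t^*}$ are mapped to that constant.

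Third, if $\upsilon$ carries $t\in L(B(\upsilon))$ and $|B(\upsilon)|\leq d$, then $\sigma^*\upsilon=t$. Indeed, $\sigma p$ and $\theta_{t,p}$ have the same value under $\upsilon$ and under each world in $Q(\upsilon)$. If $t\in P$, all $\theta_{t,p}$ are constants and we are done. Otherwise $|B(\upsilon)|\geq N$ by (D1), so $\upsilon\circ\sigma=\upsilon_t$ and the second component of $\sigma^*\upsilon$ is $g_t(Q(\upsilon))=X_t$.

For all $H$ and $t$, some $\upsilon$ with $B(\upsilon)=H$ carries $t$. With $L_H$ as in item~1, the third fact therefore gives
\begin{equation}\label{eq:small}
L_H=L(H)\qquad\text{whenever }|H|\leq d.
\end{equation}
In particular, the core of $(K,\sigma)$ is $L(\emptyset)=P$.

\emph{Step 4: the repairs.} Fix $\Gamma$. If $t^*$ rejects $\Gamma$, the second fact shows that $K\cup\sigma\Gamma$ has no repair, so both families $\Ext(\Gamma)$ are empty. If $P$ meets $\Mod(\Gamma)$, both are $\{P\cap\Mod(\Gamma)\}$. In the remaining case, let $G$ be the set of nodes whose layers meet $[\Gamma]$. It contains the last node of each ranking. By \eqref{eq:layers} and \eqref{eq:small}, a set $H$ with $|H|\leq d$ restores the consistency of $K\cup\sigma\Gamma$ iff $D(H)$ meets $G$. By (D2), every set of size $d$ does so. Hence all repairs have size at most $d$.

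Let $H$ be a repair. By minimality and (D4), $D(H)\cap G$ consists of a single node $(R,j)$. By (D1), it is the first node of $R$ in $G$. Thus $L_H\cap[\Gamma]=R(\Gamma)$, and $H$ contributes $E_R(\Gamma)$ by \eqref{eq:layers}. Conversely, let $R$ be any ranking and $n$ its first node in $G$. By (D1) and (D3), $D(H_n)\cap G=\{n\}$ and $D(H)\cap G=\emptyset$ for all $H\subsetneq H_n$. So $H_n$ is a repair, and it contributes $E_R(\Gamma)$.
\end{proof}
\begin{corollary}\label{cor:valid}
A postulate is valid iff it is true in all frames. It is true in all faithful instances iff it is true in all full frames.
\end{corollary}

\section{Postulates for inevitable consequences}\label{sec:inev}
Let $\infer$ be any relation between knowledge bases over $V$ and formulas over $V$. Our postulates rest on one idea: what is known about stronger premises restricts the labels that can be selected for weaker ones.
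\begin{definition}
A \emph{basis} for $\Gamma$ is a finite set $\mathcal C$ of pairs $(\Delta,\beta)$ with $\Delta\infer\beta$ and $[\Delta]\subseteq[\Gamma]$. We write $[\Gamma;\mathcal C]$ for the set of $t\in[\Gamma]$ such that, for each $(\Delta,\beta)\in\mathcal C$, if $t$ accepts $\Delta$ then $t$ supports $\beta$.
\end{definition}
In the following schemes, $\mathcal C$ is any basis for $\Gamma$.
\begin{description}
\item[Strong Cut] If all labels in $[\Gamma;\mathcal C]$ support $\gamma$, then $\Gamma\infer\gamma$.
\item[Strong Cautious Monotonicity] If $[\Gamma;\mathcal C]\subseteq[\Delta]$ and $\Gamma\infer\gamma$, then $\Gamma\cup\Delta\infer\gamma$.
\item[Non-Triviality] If $[\Gamma]\neq\emptyset$, then not $\Gamma\infer\bot$.
\end{description}
The side conditions belong to monotonic logic. For $\ve$, read ``accepts $\phi$'' as $\Diamond\phi$ and ``supports $\phi$'' as $\Box\phi$, and let $\Diamond\Gamma=\bigwedge_{\phi\in\Gamma}\Diamond\phi$. The condition in Strong Cut then says that $\Diamond\Gamma$ and the implications $\Diamond\Delta\rightarrow\Box\beta$ entail $\Box\gamma$ in the modal logic S5. For $\na$, the inclusion $[\Delta]\subseteq[\Gamma]$ is entailment in Priest's logic.

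\begin{example}
Strong Cut yields Right Weakening and closure under conjunction, with bases of pairs $(\Gamma,\beta)$. It yields Cut with the basis $\{(\Gamma,\alpha),(\Gamma\cup\{\alpha\},\beta)\}$, since a label accepts every formula it supports. Taking the hypotheses as the basis, it also yields the following rules, which are not considered in \cite{TR}:
\begin{itemize}
\item if $\Gamma\cup\{\alpha\}\infer\gamma$ and $\Gamma\cup\{\beta\}\infer\gamma$, then $\Gamma\cup\{\alpha\vee\beta\}\infer\gamma$ (Or);
\item if $\Gamma\cup\{\alpha\}\infer\gamma$, then $\Gamma\infer\alpha\rightarrow\gamma$ (Conditionalisation);
\item if $[\Delta]=[\Gamma]$ and $\Delta\infer\gamma$, then $\Gamma\infer\gamma$, with no consistency proviso.
\end{itemize}
Strong Cautious Monotonicity yields Cautious Monotonicity with the basis $\{(\Gamma,\alpha)\}$.
\end{example}
\begin{lemma}\label{lem:sound}
In every frame, $\infer_i$ satisfies Strong Cut and Strong Cautious Monotonicity. In every full frame, it satisfies Non-Triviality.
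\end{lemma}
\begin{proof}
We have $\Gamma\infer_i\gamma$ iff all labels in all $R(\Gamma)$ support $\gamma$. If $t\in R(\Gamma)$ and $t\in[\Delta]\subseteq[\Gamma]$, then $t\in R(\Delta)$. Hence $R(\Gamma)\subseteq[\Gamma;\mathcal C]$ for every basis $\mathcal C$, which gives Strong Cut. If $[\Gamma;\mathcal C]\subseteq[\Delta]$, then $R(\Gamma)\subseteq[\Delta]$ and so $R(\Gamma\cup\Delta)=R(\Gamma)$. Finally, in a full frame, $[\Gamma]\neq\emptyset$ implies $R(\Gamma)\neq\emptyset$, and no label supports $\bot$.
\end{proof}
The next theorem is our replacement for the inevitable case of \cite[Theorem~1]{TR}.
\begin{theorem}\label{th:complete}
Let $\boxminus\in\{\ve,\na\}$ and let $V$ be finite. A relation $\infer$ is the relation $\infer_i$ of a faithful instance iff it satisfies Strong Cut, Strong Cautious Monotonicity, and Non-Triviality. The instance can be chosen with a prescribed core $P$ iff, in addition, $\infer$ satisfies
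\begin{description}
\item[Classicality] If $P\cap\Mod(\Gamma)\neq\emptyset$, then $\Gamma\infer\gamma$ iff $P\cap\Mod(\Gamma)\subseteq\Mod(\gamma)$.
\end{description}
\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{th:rep}, Lemma~\ref{lem:sound}, and the fact that the core is the first layer of every ranking. For sufficiency, note that Classicality is vacuous for $P=\emptyset$. We may thus assume all four conditions, and it suffices to build a full frame with core $P$ whose relation $\infer_i$ is $\infer$.

Let $f(\Gamma)=\bigcap\{\Mod(\gamma)\mid\Gamma\infer\gamma\}$. By Strong Cut and the finiteness of $V$, we have $\Gamma\infer\gamma$ iff $f(\Gamma)\subseteq\Mod(\gamma)$, and $f(\Gamma)$ depends only on $[\Gamma]$. Put
\[
\Adm(\Gamma)=\{t\in[\Gamma]\mid X_t\subseteq f(\Delta)\text{ for all $\Delta$ with }t\in[\Delta]\subseteq[\Gamma]\}.
\]
There are only finitely many sets $[\Delta]$, so $\Adm(\Gamma)=[\Gamma;\mathcal C]$ for some basis $\mathcal C$. The three schemes now give, in turn:
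\begin{itemize}
\item[(a)] $f(\Gamma)\subseteq\bigcup\{X_t\mid t\in\Adm(\Gamma)\}$;
\item[(b)] if $\Adm(\Gamma)\subseteq[\Delta]\subseteq[\Gamma]$, then $f(\Delta)\subseteq f(\Gamma)$;
\item[(c)] if $[\Gamma]\neq\emptyset$, then $f(\Gamma)\neq\emptyset$, and so $\Adm(\Gamma)\neq\emptyset$ by (a).
\end{itemize}

For a label $t$, let $\phi_t$ be a formula with models $\Omega(V)\setminus X_t$ in the case of $\ve$, and let $\phi_t=c_{\upsilon_t}$ in the case of $\na$. Then $t$ rejects $\phi_t$. Moreover, if $s$ rejects $\phi_t$, then $t$ accepts every formula that $s$ accepts. Consequently,
\begin{equation}\label{eq:reject}
\text{if $t$ rejects $\Delta$, then }[\Delta]\subseteq[\{\phi_t\}].
\end{equation}
For a sequence $t_1,\ldots,t_k$ of labels let $\Theta_j=\{\phi_{t_1},\ldots,\phi_{t_{j-1}}\}$. Call the sequence \emph{legal} if $t_j\in\Adm(\Theta_j)$ for all $j\leq k$, and \emph{complete} if moreover $[\Theta_{k+1}]=\emptyset$. Along a legal sequence the sets $[\Theta_j]$ decrease strictly. So there are finitely many legal sequences, and by (c) each extends to a complete one. Our frame has the ranking $(P,\{t_1\},\ldots,\{t_k\},\{\upsilon_B\})$ for each complete sequence.

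We must show $\bigcup_RE_R(\Delta)=f(\Delta)$ for all $\Delta$. If $[\Delta]=\emptyset$, both sides are empty by (a). If $P$ meets $\Mod(\Delta)$, the claim is Classicality. Assume that neither case applies.

Take a complete sequence. Some member accepts $\Delta$, since otherwise $[\Delta]\subseteq[\Theta_{k+1}]=\emptyset$ by \eqref{eq:reject}. If $t_j$ is the first, then $t_j\in[\Delta]\subseteq[\Theta_j]$, again by \eqref{eq:reject}. Hence $E_R(\Delta)=X_{t_j}\subseteq f(\Delta)$ for the corresponding ranking $R$.

Conversely, let $\omega\in f(\Delta)$. Take a longest legal sequence $t_1,\ldots,t_{j-1}$, possibly empty, whose members all reject $\Delta$. By maximality and \eqref{eq:reject}, $\Adm(\Theta_j)\subseteq[\Delta]\subseteq[\Theta_j]$. So $\omega\in f(\Theta_j)$ by (b), and (a) provides $t_j\in\Adm(\Theta_j)$ with $\omega\in X_{t_j}$. This label accepts $\Delta$. Any completion of $t_1,\ldots,t_j$ gives a ranking $R$ with $\omega\in E_R(\Delta)$.
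\end{proof}
In particular, every valid postulate about $\infer_i$, Horn or not, follows from the three schemes. Classicality accounts for consistency provisos.

The traditional format of \cite{KLM} has one formula on the left. For variable elimination, this fragment has a short axiomatisation, namely System~P with Reflexivity replaced by items 4 and 5 below. After negating the premise, these rules closely correspond to Bochman's postulates for contraction inference \cite{B00,B01}. We include a direct proof, but the new point is their completeness for forgetting.
\begin{theorem}\label{th:single}
Let $\boxminus={\ve}$, let $V$ be finite, and let $\infer$ be a binary relation on formulas over $V$. There is a faithful instance in which $\{\alpha\}\infer_i\gamma$ holds exactly when $\alpha\infer\gamma$ iff the following conditions are met.
\begin{enumerate}
\item $\{\gamma\mid\alpha\infer\gamma\}$ is deductively closed and depends only on $\Mod(\alpha)$.
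\item If $\alpha\infer\gamma$ and $\beta\infer\gamma$, then $\alpha\vee\beta\infer\gamma$.
\item If $\alpha\infer\beta$, then $\alpha\infer\gamma$ iff $\alpha\wedge\beta\infer\gamma$.
\item If $\beta\models\alpha$ and $\beta\infer\gamma$, then $\alpha\infer\beta\rightarrow\gamma$.
\item $\bot\infer\bot$, and $\alpha\infer\neg\alpha$ only for unsatisfiable $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
In a full frame, items 1, 2, and 4 follow from Strong Cut. If $\{\alpha\}\infer_i\beta$, every label in $R(\{\alpha\})$ accepts $\alpha\wedge\beta$, so $R(\{\alpha\wedge\beta\})=R(\{\alpha\})$. This gives item~3. For item~5, no label accepts $\bot$, and $E_R(\{\alpha\})$ meets $\Mod(\alpha)$ if $\alpha$ is satisfiable.

For the converse, put $f(\Mod(\alpha))=\bigcap\{\Mod(\gamma)\mid\alpha\infer\gamma\}$. By item~1, $f$ is well defined and determines $\infer$. For $U,U'\subseteq\Omega(V)$, items 2--5 give:
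\begin{itemize}
\item[(a)] $f(U\cup U')\subseteq f(U)\cup f(U')$;
\item[(b)] if $f(U)\cap U\subseteq U'\subseteq U$, then $f(U')=f(U)$ (take $\Mod(\beta)=U'\cup(\Omega(V)\setminus U)$);
\item[(c)] if $U'\subseteq U$, then $f(U)\cap U'\subseteq f(U')$;
\item[(d)] $f(\emptyset)=\emptyset$, and $f(U)\cap U\neq\emptyset$ for $U\neq\emptyset$.
\end{itemize}
Say that $X$ \emph{fits} $U$ if $X$ meets $U$ and $X\subseteq f(U')$ for every $U'\subseteq U$ that meets $X$. By (c), $\{u\}$ fits $U$ for each $u\in f(U)\cap U$. We claim that for each $w\in f(U)$ there is $u\in f(U)\cap U$ such that $\{u,w\}$ fits $U$. For $w\in U$ take $u=w$. If $w\notin U$ and no $u$ works, each $u\in f(U)\cap U$ lies in some $U_u\subseteq U$ with $w\notin f(U_u)$. The union $U'$ of these sets has $w\notin f(U')$ by (a) and (d), contradicting (b).

Consider all sequences $X_1,\ldots,X_k$ that cover $\Omega(V)$ and in which each $X_j$ fits $U_j=\Omega(V)\setminus(X_1\cup\cdots\cup X_{j-1})$. By (d), any initial segment with this fitting property can be completed by singletons. The sequences define the rankings of a full frame with empty core, with one layer $\{(\upsilon_B,X_j)\}$ for each $j$.

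Let $U\neq\emptyset$. The first $X_j$ that meets $U$ lies in $f(U)$, because $U\subseteq U_j$. Conversely, given $w\in f(U)$, choose singletons from $(f(U_j)\cap U_j)\setminus U$ for as long as possible. At the end, $f(U_j)\cap U_j\subseteq U\subseteq U_j$, so $w\in f(U_j)$ by (b). The claim supplies $X_j=\{u,w\}$ with $u\in U$, and this is the first set to meet $U$. So the frame induces $f$, and Theorem~\ref{th:rep} applies.
\end{proof}

\section{Limits of axiomatisation}\label{sec:nofinite}
The bases in our schemes can be arbitrarily large. We now show that this cannot be avoided by any other choice of postulates.
\begin{theorem}\label{th:nofinite}
Let $\boxminus\in\{\ve,\na\}$ and $m\geq1$. Let $\Pi_m$ be the set of postulates about $\infer_i$, over any letters, that contain at most $m$ statements and are true in all faithful instances. There is a valid Horn postulate $\rho$ about $\infer_i$ that is not a truth-functional consequence of $\Pi_m$. For $\ve$, all premise sets in $\rho$ have at most two formulas.
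\end{theorem}
\begin{proof}
By compactness, a derivation of $\rho$ would involve only a finite set $V$ of letters, including those of $\rho$. For any such $V$ we construct full frames $\mathcal F_1,\ldots,\mathcal F_k$ and a function $f$ from knowledge bases to sets of worlds. Write $f_j(\Delta)$ for the union of the sets $E_R(\Delta)$ in $\mathcal F_j$. We arrange two properties:
\begin{itemize}
\item[(i)] the relation ``$f(\Delta)\subseteq\Mod(\gamma)$'' violates $\rho$;
\item[(ii)] for each $\Delta$, fewer than $k/m$ indices $j$ have $f_j(\Delta)\neq f(\Delta)$.
\end{itemize}
By (ii), $f$ agrees with some $f_j$ on any $m$ given premise sets. So the relation in (i) satisfies all members of $\Pi_m$ over $V$, which proves the theorem.

All cores below are empty and all other layers are singletons. We write rankings as lists of labels and omit the final $\upsilon_B$. Each $\mathcal F_j$ arises from a frame $\mathcal F_0$, with associated function $f_0$, by adding one ranking $e_j$.

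\medskip\noindent\emph{Variable elimination.} Let $k=2m+3$, and read indices modulo $k$. Choose satisfiable formulas $\eta_1,\ldots,\eta_k,\eta_*$ whose sets of models (\emph{cells}) partition the worlds. Put $\Gamma_h=\{\eta_h\vee\eta_{h+1},\ \eta_*\vee\eta_{h+1}\}$ and $\Gamma=\{\eta_1\vee\cdots\vee\eta_k\}$, and let $\rho$ be
\[
\text{if }\Gamma_h\infer_i\neg\eta_h\text{ for }h=1,\ldots,k,\text{ then }\Gamma\infer_i\neg\eta_*.
\]
A label $t$ accepts $\Gamma_h$ iff $X_t$ meets cell $h+1$, or meets both cell $h$ and cell $*$. So $[\Gamma_h]\subseteq[\Gamma]$. If $t\in[\Gamma]$, then $X_t$ meets some cell $h$. If it also meets cell $*$, then $t$ accepts $\Gamma_h$ without supporting $\neg\eta_h$. Thus $\rho$ is a case of Strong Cut, and it is valid by Lemma~\ref{lem:sound}.

Let $\lab{j,l}=(\upsilon_B,\Mod(\eta_j\vee\eta_l))$ and $\lab j=\lab{j,j}$. For $j,l\in\{1,\ldots,k\}$, consider the rankings that begin with
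\[
a_{j,l}:\ \lab{j,l}\quad(l\neq j\pm1),\qquad b_j:\ \lab{j+1},\lab{j,*},\qquad e_j:\ \lab{j,*}
\]
and continue with $\lab1,\ldots,\lab k$. The frame $\mathcal F_0$ has all $a_{j,l}$ and $b_j$. For given $\Delta$, let $J$ be the set of $j\in\{1,\ldots,k\}$ such that $\lab j$ accepts $\Delta$. Put $f(\Delta)=\Omega(V)$ if $|J|=k$, and $f(\Delta)=f_0(\Delta)$ otherwise.

For $\Gamma_h$ we have $J=\{h+1\}$. In $\mathcal F_0$, a label selected for $\Gamma_h$ is $\lab{h+1,*}$ or $\lab{h+1,l}$ with $l\neq h$, so it supports $\neg\eta_h$. Since $f(\Gamma)=\Omega(V)$, property (i) holds.

We turn to (ii). If $|J|=k$, the rankings $a_{l,l}$ and $e_j$ show that $f_j(\Delta)=\Omega(V)$ for all $j$. Now let $|J|<k$ and $f_j(\Delta)\neq f_0(\Delta)$. Then $\lab{j,*}$ accepts $\Delta$, for otherwise $e_j$ makes the same selection as $a_{1,1}$. Also $j+1\in J$, for otherwise $e_j$ makes the same selection as $b_j$. So $J$ is non-empty and proper, and some $h\in J$ has $h+1\notin J$. The ranking $b_h$ puts cell $*$ into $f_0(\Delta)$. If $J$ contained some $l\neq j\pm1$, then $a_{j,l}$ would put cell $j$ into $f_0(\Delta)$ as well, giving $f_j(\Delta)=f_0(\Delta)$. Therefore $j+1\in J\subseteq\{j-1,j+1\}$. This holds for at most two indices $j$, and $2<k/m$.

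\medskip\noindent\emph{Naive forgetting.} Let $k=m+1$. Take letters $s,q_0,\ldots,q_k$, and satisfiable formulas $\eta_1,\ldots,\eta_k$ over other letters whose sets of models partition the worlds. Put $\alpha_h=q_h\wedge\neg q_h$ and $\alpha=\alpha_1\vee\cdots\vee\alpha_k$, and let $\rho$ be
\[
\text{if }\{\alpha_0\vee\alpha_h\}\infer_i\neg\eta_h\text{ for }h=1,\ldots,k\text{ and }\{\alpha_0\vee\alpha\}\infer_is,\text{ then }\{\alpha\}\infer_is.
\]
The first $k$ hypotheses form a basis $\mathcal C$ for $\{\alpha_0\vee\alpha\}$. No label supports all $\neg\eta_h$, so every label in $[\{\alpha_0\vee\alpha\};\mathcal C]$ rejects $\alpha_0$ and hence accepts $\alpha$. Since $[\{\alpha_0\vee\alpha,\alpha\}]=[\{\alpha\}]$, Strong Cautious Monotonicity shows that $\rho$ is valid.

For $0\leq j\leq k$, let $\upsilon_j$ assign $F$ to all $q_h$ with $h\neq j$, and $B$ to all other letters. It accepts $\alpha_h$ iff $h=j$. For $1\leq l\leq k$, let $w_l$ be a model of $s\wedge\eta_l$ in which all $q_h$ are false, and now put $\lab{j,l}=(\upsilon_j,\{w_l\})$. For distinct $j,l\in\{1,\ldots,k\}$, consider the rankings
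\[
b_{j,l}:\ \lab{j,l},\lab{0,j},\qquad e_j:\ \lab{0,j}.
\]
The frame $\mathcal F_0$ has all $b_{j,l}$.

If $\upsilon_0$ rejects $\Delta$, then $f_j(\Delta)$ is $\Omega(V)$ or $\emptyset$ according to whether $\upsilon_B$ accepts $\Delta$, for every $j\geq1$. Let $f(\Delta)$ be this common value. If $\upsilon_0$ accepts $\Delta$, put $f(\Delta)=f_0(\Delta)$. In this case $f_j(\Delta)=f_0(\Delta)\cup\{w_j\}$. Let $J$ be the set of $h\geq1$ such that $\upsilon_h$ accepts $\Delta$. If $j\notin J$, any $b_{j,l}$ puts $w_j$ into $f_0(\Delta)$. If there is $h\in J\setminus\{j\}$, then $b_{h,j}$ does. So $f_j(\Delta)\neq f(\Delta)$ only if $J=\{j\}$, which gives (ii).

Finally, $f(\{\alpha_0\vee\alpha_h\})\subseteq\{w_l\mid l\neq h\}$ and $f(\{\alpha_0\vee\alpha\})\subseteq\{w_1,\ldots,w_k\}$, whereas $f(\{\alpha\})=\Omega(V)$. This gives (i).
\end{proof}
For variable elimination, Theorems~\ref{th:single} and~\ref{th:nofinite} locate the boundary exactly. Finitely many rules describe the effect of adding one formula to a knowledge base, but not the effect of adding two.

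\section{Postulates for weak consequences}\label{sec:weak}
Example~\ref{ex:weak} reflects a general fact: no Horn rule can make essential use of two weak inferences.
\begin{theorem}\label{th:weak}
Let $\boxminus\in\{\ve,\na\}$ and $k\geq1$, and let $[\Gamma],[\Gamma_1],\ldots,[\Gamma_k]$ be non-empty. The following are equivalent.
\begin{enumerate}
\item The rule ``if $\Gamma_j\infer_w\gamma_j$ for $j=1,\ldots,k$, then $\Gamma\infer_w\gamma$'' is true in all faithful instances.
\item For some $j$, the rule ``if $\Gamma_j\infer_i\gamma_j$, then $\Gamma\infer_i\gamma$'' is true in all faithful instances.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:valid} we may work with full frames. A frame may have just one ranking. So the rule in item~2 holds for $j$ iff, for every ranking $R$ of a full frame, $E_R(\Gamma_j)\subseteq\Mod(\gamma_j)$ implies $E_R(\Gamma)\subseteq\Mod(\gamma)$. This implies item~1. If item~2 fails, choose for each $j$ a ranking that violates this implication. After an empty layer is put in front of each of them, these rankings form one full frame with empty core. There, all $\Gamma_j\infer_w\gamma_j$ are true and $\Gamma\infer_w\gamma$ is false.
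\end{proof}
For instance, Right Weakening and Conditionalisation transfer to weak inference in this setting. Rational Monotonicity (Proposition~\ref{prop:cumulative}) shows that there are non-Horn laws as well. These are covered by Corollary~\ref{cor:valid} and by the decision procedure of the next section.

\section{Computational complexity}\label{sec:complexity}
Validity quantifies over all knowledge bases and all substitutions, so its definition does not even suggest decidability. The representation theorem reduces it to a search for a small frame.
\begin{theorem}
For $\boxminus\in\{\ve,\na\}$, deciding whether a postulate is valid is \textsf{coNP}-complete. The postulate may combine inevitable, weak, and classical statements.
\end{theorem}
\begin{proof}
The postulate $\emptyset\infer_i\gamma$ is valid iff $\gamma$ is a tautology, which gives hardness. For membership, let $V$ be the set of letters of a postulate with $m$ statements, and suppose that a frame falsifies it. We shrink the frame without changing the truth value of any of these statements.

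First keep one arbitrary ranking, and one witnessing ranking for each false inevitable statement and each true weak statement. At most $m+1$ rankings remain.

Next mark $t^*$ and, for each false classical statement, a counterexample in the core. For each remaining ranking $R$ and each statement $\Gamma\infer_x\gamma$ with $R(\Gamma)\neq\emptyset$, mark a label in $R(\Gamma)$, choosing one that does not support $\gamma$ if possible. Delete all unmarked labels from the core and from all layers. For each of the statements, the new $R(\Gamma)$ is a subset of the old one that contains the marked label, if there is one. So the truth of $E_R(\Gamma)\subseteq\Mod(\gamma)$ is unchanged. Now $O(m^2)$ labels remain.

Finally, for each remaining label $t$, choose a world from $X_t$, from $X_t\cap\Mod(\phi)$ for each premise formula $\phi$, and from $X_t\setminus\Mod(\gamma)$ for each conclusion $\gamma$, whenever these sets are non-empty. Let $W$ be the set of all chosen worlds, and replace every $X_t$ by $X_t\cap W$. This preserves the core, the condition $t\sqsubseteq t^*$, the acceptance of premises, and the support of conclusions.

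The resulting frame has polynomial size, and a postulate can be evaluated in an explicitly given frame in polynomial time. By Corollary~\ref{cor:valid}, invalidity is in \textsf{NP}.
\end{proof}

\section{Summary and conclusion}\label{sec:conc}
For variable elimination and naive forgetting, we showed that reasoning with maximal consistent subsignatures over a background knowledge base realises, up to substitution, exactly the finite frames. This gave a complete system of postulates for inevitable consequences, a proof that their size cannot be bounded, a reduction for the Horn rules of weak consequences, and a decision procedure covering both relations.

The closest work is \cite{TR}, which specialises the framework of Lang and Marquis \cite{LM}. The later paper \cite{TRPS} pursues minimal inconsistent signatures for inconsistency measurement. Coste-Marquis and Marquis \cite{CM} had earlier combined three-valued models with the forgetting of inconsistency to obtain classically closed conclusions. Our results cannot be read off the preferential semantics of Priest's logic with minimal models. Although \cite[Theorem~4]{TR} identifies that logic with $\infer^{\na}_i$, the two differ: $a$ holds in every three-valued model of $\{a,\neg a\}$, but is not an inevitable consequence. The distinction between acceptance and support accounts for this.

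Several of our tools have precedents. States labelled by sets of worlds occur in \cite{KLM}, and ranked models in \cite{LMag}. The decomposition of a choice function into linear orders goes back to Aizerman and Malishevski \cite{AM}. Selecting the preferred states that are merely compatible with a formula is the idea behind Bochman's contraction inference \cite{B00}, and his book \cite{B01} also connects credulous inference with Rational Monotonicity. Our bases are in the spirit of Adams' use of material counterparts of conditionals \cite{Adams}. Encoding a preference structure by minimisation over additional atoms is familiar from circumscription \cite{Costello}. There, unwanted states can be excluded by a formula, which forgetting does not allow. The strategy behind Theorem~\ref{th:nofinite}, a relation that is representable locally but not globally, was used for distance-based revision by Lehmann, Magidor, and Schlechta \cite{LMS} and by Ben-Naim \cite{BN}.

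Three questions remain open here. Our realisation uses large formulas and a substitution, and we do not know which frames can be realised with the identity substitution. We have not given a list of postulates that generates the non-Horn laws of weak inference. Finally, for other formula-wise operators we have only the soundness result of Proposition~\ref{prop:cumulative}.

\end{document}
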